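\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}

\begin{document}
\title{A Short Convergence Proof for Distributed Byzantine Tolerant Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jin, He and Dai introduced two asynchronous stochastic gradient descent (SGD) algorithms for networks with any number of Byzantine workers, and stated a convergence theorem for each. Both theorems are false as printed. In this work, corrected versions are given short, self-contained proofs, and each correction is shown to be needed. The main result concerns arbitrary attacks. It is proved by comparing one honest worker with a copy of itself that starts at the optimum and ignores all messages. The only nontrivial ingredient, the contraction of a gradient step, is read off from Thales' theorem. The published bound is thus obtained for each individual worker, with a better contraction constant and without assuming unbiased gradients, up to a sampling noise term. That term vanishes exactly when the bound can hold without it.
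\end{abstract}

\section{Introduction}
\noindent Workers that train a model together can be misled by Byzantine peers, which may send anything they like. Many defenses rely on a central server and an honest majority (e.g., \cite{blanchard}). Jin, He and Dai \cite{jin} dispense with both. Each honest worker screens the models it receives against its own, averages those that pass, and takes a stochastic gradient step.

Two guarantees are stated in \cite{jin}. Its Theorem 1 assumes a known bound $p$ on the number of attackers and treats the accepted messages as noisy copies of the receiver's model. Its Theorem 2 restricts neither the number nor the behavior of the attackers, and we regard it as the main theorem. Both are treated here, under the same numbers.

We do not prove the printed statements verbatim, because they are false. The following amendments are made, and Section~\ref{sec:counter} shows that none can be omitted.
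\begin{enumerate}
\item The final rescaling of each model to unit length is dropped, as it tacitly is in the proofs of \cite{jin}. It may instead be replaced by a projection onto a convex set.
\item The printed rates refer to a clock that counts honest updates only, again as in the proofs of \cite{jin}. Our bounds also give the rates for the clock that counts all workers.
\item The sums over workers must be read as averages. We prove the stronger bounds for each single worker.
\item Theorem 1 needs $2\eta\lambda$ (twice the step size times the strong convexity constant) to be capped at $1$. Theorem 2 needs a sampling noise term, unless the optimum minimizes every mini-batch loss.
\end{enumerate}

The argument for Theorem 2 in \cite{jin} tracks the total error of the network. It expands a squared distance, invokes without proof a co-coercivity inequality for strongly convex functions, returns from second to first moments, and then averages over the accepted workers. None of these steps is used below. Our proof rests on two deterministic facts: the screening lets the messages move a model only slightly, and a gradient step is a contraction. Both are proved in full. The proof of Theorem 1 is the classical SGD computation, as in \cite{jin}, shortened by following one worker.

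Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:problem} describes the model and the printed claims. The proofs are in Section~\ref{sec:analysis} and the counterexamples in Section~\ref{sec:counter}. Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Notations}\label{sec:prelim}
\noindent Each sample of a finite training set has a differentiable loss on $\mathbb{R}^d$. The average loss over a mini-batch $\mathcal{S}$ is $f_{\mathcal{S}}$, and the average over the whole set is $F$. The hypothesis space $\W\subseteq\mathbb{R}^d$ is nonempty, closed and convex, and $w^*$ minimizes $F$ over $\W$.

Let $\Pi$ be the Euclidean projection onto $\W$. It is $1$-Lipschitz. For a differentiable convex $g$ and $\eta>0$, a point $x\in\W$ minimizes $g$ over $\W$ if and only if $\langle\nabla g(x),y-x\rangle\ge0$ for all $y\in\W$, that is, $x=\Pi(x-\eta\nabla g(x))$. These standard facts are trivial for $\W=\mathbb{R}^d$, which gives the iteration analyzed in \cite{jin}.

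\begin{Definition}
For differentiable $g$, let
\[
R_g(a,x)=g(a)-g(x)-\langle\nabla g(x),a-x\rangle .
\]
For $\lambda>0$, the function $g$ is $\lambda$-strongly convex if $R_g(a,x)\ge\frac{\lambda}{2}\|a-x\|^2$ for all $a,x$.
\end{Definition}

If in addition $\nabla g$ is $L$-Lipschitz, then
\begin{equation}\label{eq:sandwich}
\tfrac{\lambda}{2}\|a-x\|^2\le R_g(a,x)\le\tfrac{L}{2}\|a-x\|^2,
\end{equation}
since $R_g(a,x)=\int_0^1\langle\nabla g(x+s(a-x))-\nabla g(x),a-x\rangle\,ds$. In particular, $\lambda\le L$. Both properties pass from the sample losses to $f_{\mathcal{S}}$ and $F$.

\section{Problem Formulation}\label{sec:problem}
\noindent There are $N$ workers, of which at most $p$ are Byzantine. Put $n=N-p$. One worker is active at each tick $t=0,1,\dots$. Fix an honest worker $i$, write $w_t=w_t^i\in\W$ for its model, and let $C_t$ be the event that it is active at tick $t$. Under the Poisson clocks of \cite{jin}, $C_t$ is independent of everything before tick $t$ and has a fixed probability $q$. If all ticks are counted, $q=1/N$. If there are $n$ honest workers and only their ticks are counted, $q=1/n$. We write $\E_t=\E[\,\cdot\mid C_t]$.

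Outside $C_t$, we have $w_{t+1}=w_t$. On $C_t$, the worker receives a vector $w_t^j\in\W$ from each $j\ne i$, accepts a set $\mathcal{A}_t$ of senders, and computes
\begin{equation}\label{eq:update}
v_t=\frac{w_t+\sum_{j\in\mathcal{A}_t}w_t^j}{|\mathcal{A}_t|+1},\qquad w_{t+1}=T_t(v_t),
\end{equation}
where
\[
T_t(w)=\Pi\big(w-\eta\nabla f_{\mathcal{S}_t}(w)\big).
\]
The mini-batch $\mathcal{S}_t$ is drawn from a fixed local distribution, independently of the past and of the clock.

Number the honest workers $1,\dots,n$, and let
\[
D_t^{(r)}=\sum_{l=1}^{n}\E\|w_t^l-w^*\|^r,\qquad \gamma=\frac{\eta\lambda L}{\lambda+L}.
\]
The conclusions printed in \cite{jin} for its two algorithms are
\begin{align}
D_{t+1}^{(2)}&\le\Big(1-\frac{2\eta\lambda}{n}\Big)^{t}D_0^{(2)}+\frac{(1-2\eta\lambda)\sigma^2+\eta^2G^2}{2\eta\lambda},\label{eq:P1}\\
D_{t+1}^{(1)}&\le\Big(1-\frac{\gamma}{n}\Big)^{t}D_0^{(1)}+\frac{(1-\gamma)\delta}{n}\sum_{k=0}^{t}\frac{(1-\frac{\gamma}{n})^{t-k}}{k+1},\label{eq:P2}
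\end{align}
with $\sigma$, $G$ and $\delta$ as in Section~\ref{sec:analysis}. The initial moment appearing in each bound is taken to be finite.

The clock enters our proofs in only one way. Let $X_t\ge0$ be determined before tick $t$ and unchanged outside $C_t$. Suppose that $\E_tX_{t+1}\le(1-c)\E_tX_t+b_t$ for constants $c\in[0,1]$ and $b_t\ge0$. Since $C_t$ is independent of $X_t$, we get $\E X_{t+1}\le(1-qc)\E X_t+qb_t$, and so
\begin{equation}\label{eq:clock}
\E X_{t+1}\le(1-qc)^{t+1}\E X_0+q\sum_{k=0}^{t}(1-qc)^{t-k}b_k .
\end{equation}
If $b_k=b$ for all $k$ and $c>0$, the last term is at most $b/c$.

\section{Proposed Analysis}\label{sec:analysis}
\subsection{Scenario 1: $p$ is known}
\noindent Algorithm 1 of \cite{jin} accepts the $n-1$ received vectors nearest to $w_t$. Its noise model writes each accepted vector as $w_t+\epsilon$, where
\begin{equation}\label{eq:noise}
\E_t[\epsilon\mid w_t]=0,\qquad \E_t\|\epsilon\|^2\le\sigma^2 .
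\end{equation}
The printed condition $\E\|\epsilon\|=0$ is the special case $\epsilon=0$. The gradient $g_t=\nabla f_{\mathcal{S}_t}(v_t)$ is assumed to satisfy
\begin{equation}\label{eq:grad}
\E_t[g_t\mid v_t]=\nabla F(v_t),\qquad \E_t\|g_t\|^2\le G^2 .
\end{equation}
Unbiasedness is read conditionally, which is how \cite{jin} uses it. The second condition is weaker than the uniform bound assumed there.

\begin{theorem}\label{thm:one}
Let $F$ be $\lambda$-strongly convex, let $\eta>0$, and put $c=\min\{1,2\eta\lambda\}$. Under \eqref{eq:noise} and \eqref{eq:grad}, every honest worker satisfies
\[
\begin{split}
\E\|w_{t+1}-w^*\|^2\le{}&(1-qc)^{t+1}\E\|w_0-w^*\|^2\\
&+\frac{(1-c)\sigma^2+\eta^2G^2}{c}.
\end{split}
\]
\end{theorem}

\begin{proof}
Strong convexity and the optimality of $w^*$ give $\langle\nabla F(v_t),v_t-w^*\rangle\ge\lambda\|v_t-w^*\|^2$. The vector $v_t-w_t$ is an average of $0$ and the accepted errors, so it also satisfies \eqref{eq:noise}. Expanding the squares,
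\begin{align*}
\E_t\|w_{t+1}-w^*\|^2&\le\E_t\|v_t-w^*-\eta g_t\|^2\\
&\le(1-c)\E_t\|v_t-w^*\|^2+\eta^2G^2\\
&\le(1-c)\big(\E_t\|w_t-w^*\|^2+\sigma^2\big)+\eta^2G^2 .
\end{align*}
Now apply \eqref{eq:clock}.
\end{proof}

\begin{Remark}
For $q=1/n$ and $2\eta\lambda\le1$, averaging over the honest workers gives \eqref{eq:P1} with $D^{(2)}/n$ in place of $D^{(2)}$.
\end{Remark}

\subsection{Scenario 2: $p$ is unknown}
\noindent Algorithm 2 of \cite{jin} has a parameter $\delta\ge0$ and accepts $w_t^j$ when
\begin{equation}\label{eq:filter}
\|w_t^j-w_t\|\le\frac{\delta}{t+1},\qquad
\langle\nabla f_{\mathcal{S}_t}(w_t^j),w_t-w_t^j\rangle\ge0 .
\end{equation}
Only the first test is needed in the proof.

Let $u_t$ be a copy of the worker that uses the same clock and mini-batches, but starts at the optimum and ignores all messages. Thus $u_0=w^*$, with $u_{t+1}=T_t(u_t)$ on $C_t$ and $u_{t+1}=u_t$ otherwise.

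\begin{theorem}\label{thm:two}
Let the sample losses be $\lambda$-strongly convex with $L$-Lipschitz gradients, and let $0\le\eta\le2/(\lambda+L)$. For every attack, every honest worker and every $c\in[0,\eta\lambda]$,
\[
\E\|w_{t+1}-u_{t+1}\|\le B_t,
\]
where
\[
\begin{split}
B_t={}&(1-qc)^{t+1}\E\|w_0-w^*\|\\
&+(1-c)\,q\delta\sum_{k=0}^{t}\frac{(1-qc)^{t-k}}{k+1}.
\end{split}
\]
\end{theorem}

\begin{proof}
\emph{The map $T_t$ is $(1-c)$-Lipschitz.} Write $T_t=\Pi\circ\nabla\varphi$, with $\varphi=\frac12\|\cdot\|^2-\eta f_{\mathcal{S}_t}$. The step size condition says that $1-\eta L\ge-(1-\eta\lambda)$, so \eqref{eq:sandwich} gives
\[
|R_\varphi(a,x)|\le\tfrac{1-c}{2}\|a-x\|^2 .
\]
Fix $x\ne y$ and put $\ell(a)=R_\varphi(a,y)-R_\varphi(a,x)$. The term $\varphi(a)$ cancels, so $\ell$ is affine, with gradient $\nabla\varphi(x)-\nabla\varphi(y)$. On the sphere with diameter $[x,y]$, the vectors $a-x$ and $a-y$ are orthogonal (Thales). Hence, on that sphere,
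\[
|\ell(a)|\le\tfrac{1-c}{2}\big(\|a-x\|^2+\|a-y\|^2\big)=\tfrac{1-c}{2}\|x-y\|^2 .
\]
The maximum and minimum of an affine function on a sphere differ by the norm of its gradient times the diameter. Therefore
\[
\|\nabla\varphi(x)-\nabla\varphi(y)\|\,\|x-y\|\le(1-c)\|x-y\|^2,
\]
and the claim follows since $\Pi$ is $1$-Lipschitz.\footnote{If the hypotheses on the losses hold only on $\W$, and $\W$ has nonempty interior, the claim still holds on $\W$. For interior $x,y$, cut $[x,y]$ into pieces whose spheres lie in $\W$ and add the estimates. Boundary points follow by continuity.}

\emph{Comparison of the two runs.} By \eqref{eq:filter}, $v_t$ is an average of points within $\delta/(t+1)$ of $w_t$. So, on $C_t$,
\begin{align*}
\|w_{t+1}-u_{t+1}\|&=\|T_t(v_t)-T_t(u_t)\|\\
&\le(1-c)\Big(\|w_t-u_t\|+\frac{\delta}{t+1}\Big).
\end{align*}
Now apply \eqref{eq:clock}.
\end{proof}

\begin{Remark}
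For $q=1/n$ and $c=\gamma$, the average of $B_t$ over the honest workers is at most the right side of \eqref{eq:P2} with $D_0^{(1)}/n$ in place of $D_0^{(1)}$. The choice $c=\eta\lambda$ is better still. The one-step estimate holds on every sample path. It therefore needs no unbiasedness, and it allows both the attackers and the test \eqref{eq:filter} to see the mini-batch used in the step.
\end{Remark}

It remains to replace $u_t$ by $w^*$. Let $\nu=\E\|\nabla f_{\mathcal{S}_0}(w^*)\|$, which is finite because the training set is.

\begin{corollary}\label{cor}
In Theorem~\ref{thm:two}, let $c>0$. Then
\begin{equation}\label{eq:general}
\E\|w_{t+1}-w^*\|\le B_t+\nu/\lambda .
\end{equation}
Moreover, the bound
\begin{equation}\label{eq:exact}
\E\|w_{t+1}-w^*\|\le B_t\quad\text{for all }t
\end{equation}
holds if and only if $w^*$ almost surely minimizes $f_{\mathcal{S}_0}$ over $\W$.
\end{corollary}

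\begin{proof}
On $C_t$, the contraction with constant $1-\eta\lambda$ gives
\[
\|u_{t+1}-w^*\|\le(1-\eta\lambda)\|u_t-w^*\|+\|T_t(w^*)-w^*\| .
\]
The mean $b=\E_t\|T_t(w^*)-w^*\|$ does not depend on $t$, so $\E\|u_{t+1}-w^*\|\le b/(\eta\lambda)$ by \eqref{eq:clock}. Now $b\le\eta\nu$, and $b=0$ exactly when $w^*$ almost surely minimizes $f_{\mathcal{S}_0}$. With Theorem~\ref{thm:two}, this proves \eqref{eq:general} and the ``if'' part.

Conversely, on $C_t$ we have
\[
\|T_t(w^*)-w^*\|\le\|w_t-w^*\|+\tfrac{\delta}{t+1}+\|w_{t+1}-w^*\|,
\]
because $w_{t+1}=T_t(v_t)$ and $T_t$ is $1$-Lipschitz. Thus \eqref{eq:exact} gives $qb\le B_{t-1}+\delta/(t+1)+B_t$ for $t\ge1$. Since $qc>0$, the right side tends to $0$, so $b=0$.
\end{proof}

\begin{Remark}
For unbiased gradients, the noise term also shrinks with the step size. Suppose that $\nabla f_{\mathcal{S}_0}(w)$ has mean $\nabla F(w)$ and $\E\|\nabla f_{\mathcal{S}_0}(w)-\nabla F(w)\|^2\le s^2$ for all $w\in\W$. Use $w^*=\Pi(w^*-\eta\nabla F(w^*))$, drop $\Pi$, and apply the contraction to $F$. This gives
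\[
\E_t\|u_{t+1}-w^*\|^2\le(1-\eta\lambda)^2\E_t\|u_t-w^*\|^2+\eta^2s^2 .
\]
By \eqref{eq:clock} with $c=\eta\lambda$, we get $\E\|u_t-w^*\|^2\le\eta s^2/\lambda$. So $\nu/\lambda$ in \eqref{eq:general} may be replaced by $s\sqrt{\eta/\lambda}$.
\end{Remark}

\section{Counterexamples to the Printed Statements}\label{sec:counter}
\noindent Each example below omits one amendment and keeps the others. All honest workers hold the whole training set and draw single samples uniformly. The examples play no part in the proofs above.

\subsection{The Impact of Normalization}
\noindent Take $N=1$, $p=0$, $\W=[-1,1]$ and the single loss $\frac12(w-1)^2$. Then $w^*=1$, $\lambda=L=1$ and $G=2$. Let $\eta=\frac14$ and $\sigma=1$, and start anywhere in $[-1,-\frac12]$. The gradient step produces $(3w+1)/4<0$, which is rescaled to $-1$. The error is therefore $2$ from the first update on, whereas the right sides of \eqref{eq:P1} and \eqref{eq:P2} tend to $\frac32$ and $0$. This refutes both theorems exactly as printed, even though $\|w^*\|=1$.

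\subsection{The Impact of the Clock}
\noindent Take $N=10$, $p=9$, $\W=[-1,1]$, the single loss $\frac12w^2$, $G=1$, $w_0=1$, $\eta=\frac12$ and $\delta=0.01$. If all ticks are counted, the honest worker is idle during the first two with probability $0.81$. At $t=1$, the left sides of \eqref{eq:P1} and \eqref{eq:P2} are thus at least $0.81$. The right sides are $0.25$ and less than $0.76$, respectively.

\subsection{The Impact of Summing over Workers}
\noindent For \eqref{eq:P1}, take $\W=[-1,1]$ and the two losses $\frac12(w-\xi)^2$ with $\xi=\pm1$. Then $w^*=0$, $\lambda=1$ and $G=2$. Let $\eta=\frac12$, and let $p=n-1$ attackers return the requester's own model. Every accepted error is zero, and each update is $w\mapsto(w+\xi)/2$. Each worker's second moment tends to $\frac13$, so $D_t^{(2)}\to n/3$. The right side of \eqref{eq:P1} tends to $1$, which is too small for $n\ge4$.

For \eqref{eq:P2}, take $\W=\mathbb{R}^2$, the single loss $f(x,y)=\frac12(x^2+16y^2)$, $\delta=3$ and $p=n$. All honest workers start at $w=(0,1)$, and all attackers send $z=(2,\frac12)$. Since $\|z-w\|<3$ and $\langle\nabla f(z),w-z\rangle=0$, every message passes \eqref{eq:filter} at $t=0$. The active worker obtains $v_0=(1,\frac34)$, of norm $\frac54$. Hence $D_1^{(1)}\to n+\frac14$ as $\eta\downarrow0$, while the right side of \eqref{eq:P2} is at most $n+3/n$. The bound fails for $n>12$ and small $\eta>0$.

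\subsection{The Impact of Step Size and Sampling Noise}
\noindent If $2\eta\lambda>1$, the right side of \eqref{eq:P1} is negative for large $\sigma$. Enlarging $\sigma$ preserves the hypotheses, so the cap is needed.

For \eqref{eq:P2}, take $N=1$, $p=0$, the two losses $\frac12(w-\xi)^2$ above, and $\eta=1$. Each update returns $\xi$, so the error stays at $1$ while the right side tends to $0$. Here $\nu/\lambda=1$, so the coefficient of the noise term in \eqref{eq:general} cannot be lowered.

\section{Related Works}\label{sec:related}
\noindent The algorithms and the form of both bounds are due to \cite{jin}, and we are not aware of a later proof or correction of its theorems. The closest later analysis known to us is that of Fang et al.\ \cite{fang}. They also screen messages by a shrinking distance from the receiver's own model, and they also bound each honest client separately. Their result concerns a different, synchronous algorithm, and assumes bounded models, bounded gradients and $\eta\le1/(4L)$. For server-based methods, Roberts and Smyth \cite{roberts} give a simplified convergence theory, and Gaucher et al.\ \cite{gaucher} reduce Byzantine robustness to optimization with inexact gradients.

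The tools used here have earlier sources. The computation in Theorem~\ref{thm:one} is the standard one for strongly convex SGD \cite{nemirovski}. Running two SGD trajectories on the same samples and bounding their distance by contraction is the stability method of Hardt, Recht and Singer \cite{hardt}, where the factor $1-\gamma$ also appears. The contraction itself is classical. It is usually derived from co-coercivity \cite[Sec.~2.1]{nesterov}, or from the Hessian, after smoothing if necessary (see \cite{richtarik} for a recent instance). Our derivation is a geometric form of an argument of Wachsmuth and Wachsmuth \cite[Lemma~2.1]{wachsmuth}, who add four Taylor estimates, substitute, and apply the parallelogram identity. Here that calculation is replaced by looking at one affine function on a sphere. Finally, the condition in Corollary~\ref{cor} is known as interpolation, and its role in constant step size SGD without attackers is well understood \cite{ma,cevher}.

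\section{Conclusions and Future Works}\label{sec:conclusion}
\noindent Once corrected, both guarantees of \cite{jin} are statements about a single honest worker. The main one follows from a contraction and the triangle inequality. Its right side measures the distance from the attacked run to an unattacked run started at the optimum. Like the original bounds, ours limit the harm that messages can do and show no benefit from collaboration. Whether the second test in \eqref{eq:filter} yields such a benefit is not addressed here.

\end{document}
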